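\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\alg}{\textsf{FedLCB-Q}}
\newcommand{\Cavg}{C^{\star}_{\mathsf{avg}}}
\newcommand{\davg}{d^{\mathsf{avg}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\oD}{\overline{\Delta}}
\newcommand{\defn}{\coloneqq}

\title{Federated Pessimistic Q-Learning:\\ A Short Proof by Summation by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated offline reinforcement learning (RL), several agents learn one
policy from datasets that they do not share. Woo, Shi, Joshi and Chi (2024)
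showed that their algorithm \alg{} needs
$\widetilde O(H^7S\Cavg/(M\varepsilon^2))$ samples per agent to find an
$\varepsilon$-optimal policy, where $H$ is the horizon, $S$ the number of
states, $M$ the number of agents, and $\Cavg$ measures how well the agents
jointly cover an optimal policy. We give a short, self-contained proof of their
theorem, for the same algorithm and under the same hypotheses. Once its
denominator is cleared, the server's update telescopes. Since the value
estimates are monotone, summation by parts then replaces the random visit
counts by their means along each sample path. This removes the leave-one-out
construction, the importance-weighted martingales, and all uses of Freedman's
inequality. The proof has explicit constants, and it also shows that a smaller
penalty and an earlier first synchronization improve $H^7$ to $H^6$.
\end{abstract}

\setcounter{tocdepth}{2}
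\tableofcontents

\section{Introduction}

An offline RL algorithm must work with whatever data it is given. Pessimistic
algorithms lower their estimates where data are scarce, and as a result they
succeed whenever the data cover one optimal policy
\citep{jin2021,rashidinejad2021,xie2021}.

\paragraph{Federated offline RL.}
\citet{woo2024} proved that this coverage may be spread over many agents who
exchange only Q-tables and counters, and do so rarely. Their algorithm \alg{}
attains a linear speedup in the number of agents even if no single dataset
covers an optimal policy.

The proof uses ten lemmas. Its hardest part is the passage from one step of the
horizon to the next. The algorithm controls errors weighted by the
\emph{observed} numbers of visits, whereas the theorem needs errors weighted by
the \emph{expected} numbers, and the errors depend on the visits.
\citet{woo2024} handle this dependence with leave-one-out surrogates and two
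importance-weighted martingales. This leads us to ask:
\begin{center}
\emph{Can \alg{} be analyzed without decoupling its errors from its visit counts?}
\end{center}

\subsection{Our contribution}

We show that it can. Table~\ref{tab:compare} compares the two proofs.

\begin{itemize}
\item \textbf{Telescoping the update.}
We write one round of the algorithm as a linear identity whose coefficients are
visit counts, and add these identities up. The error recursion, with its factor
$1+1/H$, follows at once. No product of learning rates has to be estimated.

\item \textbf{Summation by parts in place of decoupling.}
The value errors decrease from round to round. By Abel's inequality, changing
the weights on a decreasing sequence in $[0,H]$ costs at most $H$ times the
largest discrepancy between the partial sums of the weights. This holds for all
such sequences at once, so their dependence on the data plays no role.

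\item \textbf{The full theorem, with explicit constants.}
We obtain the main theorem of \citet{woo2024} with its stated logarithmic
factors (Theorem~\ref{thm:main}). Beyond the Bellman equations, we quote only
the Azuma--Hoeffding and Bernstein inequalities. The same argument covers a
smaller penalty, which saves a factor of $H$ in the sample complexity
(Corollary~\ref{cor:H6}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.22\textwidth}|p{0.39\textwidth}|p{0.29\textwidth}}
\toprule
task & \citet{woo2024} & this paper\\
\midrule
error recursion & four-term decomposition and five weight estimates
(Lemmas 1, 7) & sum the identity \eqref{eq:balance}\\
\midrule
accumulated penalty & two-sided induction and a logarithmic sum
(Lemmas 4, 6) & $\sum_u n_u/\sqrt{N_u}\le2\sqrt{N_U}$\\
\midrule
transition noise & truncated weights and Freedman's inequality
(Lemma 8) & Azuma--Hoeffding, given the visits\\
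\midrule
observed versus expected counts & leave-one-out surrogates and two more uses of
Freedman's inequality (Lemmas 5, 9, 10) & summation by parts \eqref{eq:abel}\\
\bottomrule
\end{tabular}
\caption{Where the proofs differ. Lemma numbers in the middle column refer to
the arXiv version. Both proofs also use a tail bound for the visit counts and a
backward induction for pessimism.}
\label{tab:compare}
\end{table}

\subsection{Related work}

\paragraph{Offline RL.}
Single-policy concentrability was developed by \citet{rashidinejad2021} and
\citet{xie2021}, and its clipped form by \citet{li2024}. Pessimistic Q-learning
is due to \citet{shi2022} and \citet{yan2023}; see
\citet[Section~6.4]{chen2026} for a recent account and \citet{hao2026} for a
regularized variant. We keep the overall plan of \citet{shi2022} and
\citet{yan2023}: prove pessimism, bound the final error by the average error,
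and propagate that average along the optimal policy. Certifying a policy by a
monotone value estimate is an older idea, used for example by
\citet{sidford2018}. Here monotonicity also replaces the decoupling argument.

\paragraph{Federated RL.}
The closest work is \citet{woo2024}, and we know of no other proof of their
theorem. Our Lemma~\ref{lem:balance} rearranges their one-round recursion, our
Lemma~\ref{lem:pess} is a version of their pessimism lemma, and we use the
schedule condition and the clipped coefficient as they do. All of this is
proved afresh below. In online federated Q-learning, \citet{zheng2024} point
out that the weight of a sample depends on later visits, which obstructs
martingale arguments. Offline, the weights carry no information about the
transitions, as \citet{woo2024} observe. We make this precise by conditioning
on the set of visits.

\paragraph{Q-learning.}
The learning rate $(H+1)/(H+n)$, the resulting factor $1+1/H$, and confidence
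widths of order $\sqrt{H^3/n}$ come from \citet{jin2018}. Rescaling a
stochastic approximation recursion so that it telescopes is a familiar device
in optimization \citep[e.g.,][]{lacoste2012}, and Abel's inequality is
classical.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. Inequalities between vectors are entrywise,
logarithms are natural, and $\widetilde O$ hides logarithmic factors. No
asymptotic notation is used in the proofs.

\section{Background and problem formulation}

\subsection{Background}

\paragraph{Finite-horizon MDPs.}
The Markov decision process has a set $\cS$ of $S$ states, a set $\cA$ of $A$
actions, horizon $H$, and initial distribution $\rho$. Action $a$ in state $s$
at step $h$ earns the reward $r_h(s,a)\in[0,1]$, and the next state has law
$P_{h,s,a}$, viewed as a row vector. Let $V_h^\pi(s)$ be the expected reward
that policy $\pi$ collects in steps $h,\dots,H$ from state $s$. Put
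$V_{H+1}^\pi=0$ and $V_1^\pi(\rho)=\sum_s\rho(s)V_1^\pi(s)$.

\paragraph{Bellman equations.}
For a deterministic policy $\pi$,
\begin{equation}\label{eq:bellman}
Q_h^\pi(s,a)=r_h(s,a)+P_{h,s,a}V_{h+1}^\pi,
\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)).
\end{equation}
We fix a deterministic optimal policy $\pi^\star$ with value functions
$V^\star$ and $Q^\star$, so that $0\le V_h^\pi\le V_h^\star\le H$ for all $\pi$.

\subsection{Problem formulation: federated offline RL}

Agent $m\in[M]$ holds $K$ episodes $(s^m_{k,h},a^m_{k,h})_{h\in[H]}$,
$k\in[K]$, together with their rewards. They start from $\rho$ and follow a
behavior policy $\mu^m$. The $MK$ episodes are independent, and $T=KH$ is the
number of samples per agent.

\paragraph{Goal.}
The agents communicate through a server and seek a policy $\hpi$ for which
$V_1^\star(\rho)-V_1^{\hpi}(\rho)$ is small.

\paragraph{Metric.}
Let $d_h^\pi(s)$ and $d_h^\pi(s,a)$ be the probabilities of seeing $s$ and
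$(s,a)$ at step $h$ under $\pi$, starting from $\rho$. Write
$d_h^\star=d_h^{\pi^\star}$ and $\davg_h=\frac1M\sum_m d_h^{\mu^m}$.

\begin{definition}[\citealp{woo2024}]\label{def:C}
With $0/0=0$, the average single-policy clipped concentrability coefficient is
\[
\Cavg\defn\max_{h,s,a}\frac{\min\{d_h^\star(s,a),1/S\}}{\davg_h(s,a)}.
\]
\end{definition}

We assume $\Cavg<\infty$, since otherwise the bounds below are vacuous.

\section{Algorithm and theoretical guarantees}

\subsection{Algorithm description}

We recall \alg{} from \citet{woo2024}. The agents synchronize after episodes
$t_1<\dots<t_U=K$. With $t_0=0$, \emph{round} $u$ consists of the
$\tau_u=t_u-t_{u-1}$ episodes $k\in(t_{u-1},t_u]$ of every agent. We index the
server's estimates $Q_{u,h}$, $V_{u,h}$ and $\pi_{u,h}$ by rounds. Initially
$Q_{0,h}=0$, $V_{0,h}=0$, and $\pi_0$ is any deterministic policy. Throughout,
$V_{u,H+1}=0$.

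Fix a triple $(h,s,a)$, which the following notation suppresses. Write
$Q_u=Q_{u,h}(s,a)$, $r=r_h(s,a)$ and $P=P_{h,s,a}$. A \emph{visit} is an
episode $i=(k,m)$ with $(s^m_{k,h},a^m_{k,h})=(s,a)$. It has a round $\phi(i)$,
a next state $s_i'=s^m_{k,h+1}$ (immaterial when $h=H$), and a \emph{target}
\[
y_i\defn r+V_{\phi(i)-1,h+1}(s_i').
\]
Let $n_u^m$ count the visits of agent $m$ in round $u$. Put $n_u=\sum_m n_u^m$
and $N_u=n_1+\dots+n_u$, with $N_0=0$. Round $u$ has two stages.

\begin{enumerate}
\item \textbf{Local updates.} Agent $m$ starts from $q_0^m=Q_{u-1}$. At its
$j$th visit $i$ of the round, it computes
\begin{equation}\label{eq:local}
q_j^m=(1-\eta_{u,j})\,q_{j-1}^m+\eta_{u,j}\,y_i.
\end{equation}
\item \textbf{Pessimistic aggregation.} The server updates every Q-entry, and
then every value, by
\begin{equation}\label{eq:global}
Q_u=\sum_{m=1}^M\alpha_u^m\,q^m_{n_u^m}-B_u,\qquad
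V_{u,h}(s)=\max\Big\{V_{u-1,h}(s),\ \max_{a'}Q_{u,h}(s,a')\Big\}.
\end{equation}
When $V_{u,h}(s)=\max_{a'}Q_{u,h}(s,a')$, it takes $\pi_{u,h}(s)$ to be a
maximizing action. In the other case it keeps $\pi_{u,h}(s)=\pi_{u-1,h}(s)$.
\end{enumerate}
The output is $\hpi=\pi_U$.

\subsection{Choices of key parameters}

Given $\delta\in(0,1)$ and a penalty scale $\beta>0$, let
\[
\zeta\defn\log\frac{SAMK^2H}{\delta},\qquad
b_u\defn\frac{\beta}{\sqrt{\max\{N_u,1\}}}.
\]
If $n_u>0$, the learning rates, averaging weights and penalty are
\begin{equation}\label{eq:params}
\eta_{u,j}=\frac{M(H+1)}{N_{u-1}+M(H+1)j},\quad
\alpha_u^m=\frac{N_{u-1}+M(H+1)n_u^m}{M(N_u+Hn_u)},\quad
B_u=\frac{(H+1)n_u}{N_u+Hn_u}\,b_u.
\end{equation}
If $n_u=0$, then $\alpha_u^m=1/M$ and $B_u=0$, so $Q_u=Q_{u-1}$. These are the
choices of \citet[Section~3.2]{woo2024} when
$\beta=\sqrt{c_B}\,\zeta H^2$.\footnote{Their server pseudocode tests $n_u^m>0$
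where their displayed definition of the weights tests $n_u>0$. We follow the
displayed definition, under which the weights sum to one and which their
analysis uses.} Here $c_B>0$ is a numerical constant, equal to $81$ in their
proof.

\subsection{Theoretical guarantees}

The following is Theorem~1 of \citet{woo2024}.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\beta=\sqrt{c_B}\,\zeta H^2$. Suppose that the
schedule is independent of the data and that
\[
\tau_1\le\sqrt{\frac{H^2S\Cavg K}{M}},\qquad
\tau_{u+1}\le\Big(1+\frac2H\Big)\tau_u\quad(1\le u<U).
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
V_1^\star(\rho)-V_1^{\hpi}(\rho)\le
c\Bigg(\sqrt{\frac{H^7S\Cavg\zeta^2}{MT}}+\frac{H^4S\Cavg\zeta}{MT}\Bigg),
\end{equation}
where $c$ depends only on the numerical constant $c_B$.
\end{theorem}

It is no harder to leave $\beta$ and $\tau_1$ free. We therefore prove the next
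statement, and obtain Theorem~\ref{thm:main} from it by substitution, without
needing the second term of \eqref{eq:main}.

\begin{theorem}\label{thm:general}
Let $\delta\in(0,1)$ and $\beta\ge\sqrt{H^3\zeta}$. Suppose that the schedule
is independent of the data and that $\tau_{u+1}\le(1+2/H)\tau_u$ for
$1\le u<U$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
V_1^\star(\rho)-V_1^{\hpi}(\rho)\le
e^3\Bigg(25H\beta\sqrt{\frac{S\Cavg}{MK}}+\frac{2H^2\tau_1}{K}\Bigg).
\end{equation}
\end{theorem}

\paragraph{A smaller penalty.}
Inserting the least admissible $\beta$ into \eqref{eq:general} gives a sharper
rate.

\begin{corollary}\label{cor:H6}
In Theorem~\ref{thm:general}, take $\beta=\sqrt{H^3\zeta}$ and
$\tau_1\le\sqrt{HS\Cavg K\zeta/M}$. Then, with probability at least $1-\delta$,
\[
V_1^\star(\rho)-V_1^{\hpi}(\rho)\le27e^3\sqrt{\frac{H^6S\Cavg\zeta}{MT}}.
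\]
\end{corollary}

With this tuning, $\widetilde O(H^6S\Cavg/(M\varepsilon^2))$ samples per agent
suffice. The power of $H$ is the one that \citet{shi2022} obtain for a single
agent with a Hoeffding-type penalty.

\section{Analysis}

We state three basic facts, whose short proofs are in
Appendix~\ref{app:proofs}, and then prove the theorems. By conditioning on the
schedule, we may treat it as deterministic.

\subsection{Basic facts}

\paragraph{One round as a linear identity.}
The division of the data among the agents disappears after aggregation.

\begin{lemma}[Update identity]\label{lem:balance}
For every $(h,s,a)$ and $u\in[U]$,
\begin{equation}\label{eq:balance}
(N_u+Hn_u)\,Q_u=N_{u-1}Q_{u-1}+(H+1)\sum_{i:\,\phi(i)=u}(y_i-b_u).
\end{equation}
If $N_u=0$, then $Q_u=0$. If $N_u>0$, then
\begin{equation}\label{eq:convex}
Q_u=\sum_{i:\,\phi(i)\le u}\omega_{i,u}\,(y_i-b_{\phi(i)}),\qquad
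0\le\omega_{i,u}\le\frac{H+1}{N_u},\qquad
\sum_{i:\,\phi(i)\le u}\omega_{i,u}=1,
\end{equation}
for weights determined by the set of visits. Moreover,
$0\le V_{u-1,h}\le V_{u,h}\le H-h+1$.
\end{lemma}

\paragraph{Concentration of the noise and the counters.}
Define the noise of a visit and the expected total number of visits by
\[
\xi_i\defn V_{\phi(i)-1,h+1}(s_i')-PV_{\phi(i)-1,h+1},\qquad
\nu\defn MK\,\davg_h(s,a).
\]
The next lemma is the only probabilistic part of the argument.

\begin{lemma}[Good event]\label{lem:event}
Let $K\ge4$. With probability at least $1-\delta$, for all $(h,s,a)$ and
$u\in[U]$,
\begin{subequations}\label{eq:event}
\begin{align}
\sum_{i:\,\phi(i)\le u}\omega_{i,u}\,\xi_i&\le\sqrt{H^3\zeta/N_u}
  &&\text{if }N_u>0,\label{eq:weighted}\\
-\sum_{i:\,\phi(i)\le U}\xi_i&\le H\sqrt{\zeta N_U},\label{eq:plain}\\
|N_u-\nu t_u/K|&\le2\sqrt{\nu\zeta}
  &&\text{if }\nu\ge\zeta.\label{eq:counts}
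\end{align}
\end{subequations}
\end{lemma}

\paragraph{Pessimism.}
On this event, the estimates never exceed the value of the output policy.

\begin{lemma}[Pessimistic values]\label{lem:pess}
If $\beta\ge\sqrt{H^3\zeta}$ and \eqref{eq:event} holds, then
$V_{u,h}\le V_h^{\hpi}\le V_h^\star$ for all $u$ and $h$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:general}}

If $K\le3$, the right side of \eqref{eq:general} exceeds $H$ and there is
nothing to prove. Let $K\ge4$, and fix any data for which \eqref{eq:event}
holds. Define the value errors and their averages by
\[
\Delta_{u,h}\defn V_h^\star-V_{u,h},\qquad
\oD_h\defn\sum_{u=1}^U\frac{\tau_u}{K}\,\Delta_{u,h}.
\]
Lemmas~\ref{lem:balance} and~\ref{lem:pess} give
\begin{equation}\label{eq:monotone}
H\ge\Delta_{0,h}\ge\Delta_{1,h}\ge\dots\ge\Delta_{U,h}
\ge V_h^\star-V_h^{\hpi}\ge0.
\end{equation}
In Steps 1 and 2 we fix $h\in[H]$, a state $s$ with $d_h^\star(s)>0$, and
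$a=\pi_h^\star(s)$. Then $\nu>0$ because $\Cavg<\infty$. We repeatedly use
$H\sqrt\zeta\le\beta$.

\paragraph{Step 1: telescoping the update.}
Let $G_u\defn Q_h^\star(s,a)-Q_u$. Since $Q_h^\star(s,a)=V_h^\star(s)$ and
$Q_u\le V_{u,h}(s)$, we have $G_u\ge\Delta_{u,h}(s)\ge0$. By
\eqref{eq:bellman}, $Q_h^\star(s,a)-y_i=P\Delta_{\phi(i)-1,h+1}-\xi_i$.
Multiply the equality $N_u+Hn_u=N_{u-1}+(H+1)n_u$ by $Q_h^\star(s,a)$ and
subtract \eqref{eq:balance}:
\[
N_uG_u-N_{u-1}G_{u-1}+Hn_uG_u
=(H+1)\Big(n_uP\Delta_{u-1,h+1}+n_ub_u-\sum_{i:\,\phi(i)=u}\xi_i\Big).
\]
Sum over $u\in[U]$. The first two terms telescope to $N_UG_U\ge0$. The
penalties add up to at most $2\beta\sqrt{N_U}$, because
$n_ub_u\le2\beta(\sqrt{N_u}-\sqrt{N_{u-1}})$. The noise terms add up to at most
$\beta\sqrt{N_U}$ by \eqref{eq:plain}. Dividing by $H$ gives
\begin{equation}\label{eq:empirical}
\sum_{u=1}^Un_u\Delta_{u,h}(s)\le
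\Big(1+\frac1H\Big)\Big(\sum_{u=1}^Un_uP\Delta_{u-1,h+1}+3\beta\sqrt{N_U}\Big).
\end{equation}

\paragraph{Step 2: summation by parts.}
Suppose first that $\nu\ge\zeta$. For \emph{every} sequence
$H\ge f_1\ge\dots\ge f_U\ge f_{U+1}\defn0$, the bound \eqref{eq:counts} yields
\begin{equation}\label{eq:abel}
\bigg|\sum_{u=1}^U\Big(n_u-\frac{\nu\tau_u}{K}\Big)f_u\bigg|
=\bigg|\sum_{u=1}^U\Big(N_u-\frac{\nu t_u}{K}\Big)(f_u-f_{u+1})\bigg|
\le2\sqrt{\nu\zeta}\,f_1\le2\beta\sqrt\nu.
\end{equation}
By \eqref{eq:monotone}, this applies to $f_u=\Delta_{u,h}(s)$ and to
$f_u=P\Delta_{u-1,h+1}$, that is, to both sums in \eqref{eq:empirical}. Also
$N_U\le3\nu$ by \eqref{eq:counts}. Dividing by $\nu$ and using
$2+2(2+3\sqrt3)<17$, we obtain
\begin{equation}\label{eq:population}
\oD_h(s)\le\Big(1+\frac1H\Big)\,
P\sum_{u=1}^U\frac{\tau_u}{K}\Delta_{u-1,h+1}+\frac{17\beta}{\sqrt\nu}.
\end{equation}
If $\nu<\zeta$, then \eqref{eq:population} holds as well, because its last term
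exceeds $H$.

\paragraph{Step 3: recursion over the horizon.}
Separating the first round and using $\tau_{u+1}\le(1+2/H)\tau_u$ gives
\begin{equation}\label{eq:shift}
\sum_{u=1}^U\frac{\tau_u}{K}\Delta_{u-1,h+1}
\le\frac{H\tau_1}{K}+\Big(1+\frac2H\Big)\oD_{h+1}.
\end{equation}
Now let $s$ range over the support of $d_h^\star$, and write $\nu_s$ for the
corresponding $\nu$. Definition~\ref{def:C} gives
$d_h^\star(s)/\nu_s\le\Cavg(1+Sd_h^\star(s))/(MK)$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:coverage}
\sum_s\frac{d_h^\star(s)}{\sqrt{\nu_s}}
\le\Big(\sum_s\frac{d_h^\star(s)}{\nu_s}\Big)^{1/2}
\le\sqrt{\frac{2S\Cavg}{MK}}.
\end{equation}
Let $R_h\defn\sum_sd_h^\star(s)\oD_h(s)$, so that $R_{H+1}=0$. Average
\eqref{eq:population} over $s\sim d_h^\star$, and use \eqref{eq:shift},
\eqref{eq:coverage} and $\sum_sd_h^\star(s)P_{h,s,\pi_h^\star(s)}=d_{h+1}^\star$.
Since $(1+1/H)(1+2/H)\le e^{3/H}$ and $17\sqrt2<25$, the result is
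\[
R_h\le e^{3/H}R_{h+1}+\theta,\qquad
\theta\defn25\beta\sqrt{\frac{S\Cavg}{MK}}+\frac{2H\tau_1}{K}.
\]
Thus $R_1\le e^3H\theta$. Finally, $d_1^\star=\rho$ and \eqref{eq:monotone}
give $V_1^\star(\rho)-V_1^{\hpi}(\rho)\le R_1$, which proves
\eqref{eq:general}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

If $A=1$, every policy is optimal. So let $A\ge2$, whence $\zeta\ge\log2>1/2$.
Put $E\defn\sqrt{H^7S\Cavg\zeta^2/(MT)}$. The hypotheses on $\beta$ and
$\tau_1$, together with $T=KH$, give
\[
H\beta\sqrt{\frac{S\Cavg}{MK}}=\sqrt{c_B}\,E,\qquad
\frac{H^2\tau_1}{K}\le\frac E\zeta\le2E.
\]
Suppose $c_B\zeta\ge1$, which is automatic for $c_B\ge2$ and in particular for
$c_B=81$. Then $\beta\ge\sqrt{H^3\zeta}$, and Theorem~\ref{thm:general} bounds
the gap by $e^3(25\sqrt{c_B}+4)E$. If instead $c_B\zeta<1$, then
$K^2\le e^\zeta<e^{1/c_B}$, and the gap is at most
$H\le H^2\tau_1\le2KE\le2e^{1/(2c_B)}E$. In both cases \eqref{eq:main}
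follows.\qed

\section{Discussions}

The guarantee for \alg{} rests on two deterministic properties: its update
telescopes, and its value estimates are monotone. The behavior policies enter
the error bound only through the means of the pooled counts in
\eqref{eq:counts}, which explains why average coverage is the relevant
condition. We close with two questions.

\begin{itemize}
\item \emph{Optimal dependence on the horizon.}
Corollary~\ref{cor:H6} is still a factor of $H^2$ above the centralized minimax
rate \citep{li2024}. Summation by parts itself costs only order
$H\sqrt{\zeta/\nu}$ per step, a factor $\sqrt H$ less than the smallest penalty
we allow. Can it be combined with variance reduction to narrow the gap?

\item \emph{Dependent data.}
Step 2 uses only a bound on the cumulative counts, whereas the proof of
Lemma~\ref{lem:event} uses independence of the episodes. Is there an equally
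short treatment of the Markovian data considered by \citet{yan2023}?
\end{itemize}

\appendix

\section{Technical lemmas}

We use two textbook inequalities. Both hold for every $x>0$.

\paragraph{The Azuma--Hoeffding inequality.}
Let $X_1,\dots,X_n$ be martingale differences. Suppose that each $X_j$ lies in
an interval that is determined by the past and has a deterministic length
$\ell_j$. Then \citep[Lemma~A.7]{cbl2006}
\begin{equation}\label{eq:azuma}
\mathbb P\bigg(\sum_jX_j>\Big(\frac x2\sum_j\ell_j^2\Big)^{1/2}\bigg)\le e^{-x}.
\end{equation}

\paragraph{Bernstein's inequality.}
Let $X$ be a sum of independent Bernoulli variables, not necessarily
identically distributed, with $\mathbb EX\le\nu$. Then
\citep[Chapter~2]{blm2013}
\begin{equation}\label{eq:bernstein}
\mathbb P\big(|X-\mathbb EX|>x\big)\le2\exp\Big(-\frac{x^2}{2\nu+2x/3}\Big).
\end{equation}

\section{Proofs of the basic facts}\label{app:proofs}

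\subsection{Proof of Lemma~\ref{lem:balance}}

A round with $n_u=0$ changes neither $Q_u$ nor $N_u$, so \eqref{eq:balance}
holds and the weights can be kept. Let $n_u>0$, and put
$w_j=N_{u-1}+M(H+1)j$. By \eqref{eq:params}, the local update \eqref{eq:local}
reads $w_jq_j^m=w_{j-1}q_{j-1}^m+M(H+1)y_i$. Summing over $j$ gives
\[
w_{n_u^m}\,q^m_{n_u^m}=N_{u-1}Q_{u-1}+M(H+1)\sum_iy_i,
\]
where $i$ runs over the visits of agent $m$ in round $u$, if any. The left side
equals $M(N_u+Hn_u)\alpha_u^mq^m_{n_u^m}$. Averaging over $m$ and subtracting
$(N_u+Hn_u)B_u=(H+1)n_ub_u$ proves \eqref{eq:balance}.

Now divide \eqref{eq:balance} by $N_u+Hn_u=N_{u-1}+(H+1)n_u$. This expresses
$Q_u$ as a convex combination of $Q_{u-1}$ and the new terms $y_i-b_u$. Each
new term has weight at most $(H+1)/N_u$. The weight of $Q_{u-1}$ is at most
$N_{u-1}/N_u$, and so vanishes if $N_{u-1}=0$. Induction on $u$ gives
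\eqref{eq:convex}.

Finally, $0\le V_{u-1,h}\le V_{u,h}$ by \eqref{eq:global}. If
$V_{u,h+1}\le H-h$ for all $u$, then every target at step $h$ is at most
$H-h+1$. By \eqref{eq:convex} and \eqref{eq:global}, so are $Q_{u,h}$ and
$V_{u,h}$. Backward induction from $V_{u,H+1}=0$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:event}}

Fix $(h,s,a)$ and condition on the set of its visits. This imposes a separate
condition on each episode, so the episodes remain independent. The counts and
the weights $\omega_{i,u}$ become constants, and the next state $s_i'$ of each
visit has law $P$.

Reveal all $MK$ episodes one at a time, in order of rounds, and set $\xi_i=0$
for those that are not visits. For a visit $i$, the vector
$V_{\phi(i)-1,h+1}\in[0,H]^S$ is determined by the episodes already revealed.
So the $\xi_i$ are martingale differences, and for each visit $\xi_i$ lies in
an interval of length $H$ determined by the past. By \eqref{eq:convex},
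\[
\sum_i\omega_{i,u}^2\le\max_i\omega_{i,u}\le\frac{2H}{N_u}.
\]
Hence \eqref{eq:azuma} with $x=\zeta$ shows that each instance of
\eqref{eq:weighted} or \eqref{eq:plain} fails with probability at most
$e^{-\zeta}$, conditionally and therefore also unconditionally.

Without the conditioning, $N_u$ is a sum of independent Bernoulli variables and
has mean $\nu t_u/K\le\nu$. If $\nu\ge\zeta$, then $x=2\sqrt{\nu\zeta}\le2\nu$,
and \eqref{eq:bernstein} shows that \eqref{eq:counts} fails with probability at
most $2e^{-6\zeta/5}\le2e^{-\zeta}$. Since $U\le K$, the total failure
probability is at most $SAH(3U+1)e^{-\zeta}\le4\delta/(MK)\le\delta$.\qed

\subsection{Proof of Lemma~\ref{lem:pess}}

For a visit with $\phi(i)\le u$, monotonicity gives
$y_i\le r+PV_{U,h+1}+\xi_i$ and $b_{\phi(i)}\ge b_u$. If $N_u>0$, then
\eqref{eq:convex} and \eqref{eq:weighted} yield
\[
Q_u\le r+PV_{U,h+1}+\sum_{i:\,\phi(i)\le u}\omega_{i,u}\xi_i-b_u
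\le r+PV_{U,h+1}.
\]
The bound $Q_u\le r+PV_{U,h+1}$ also holds if $N_u=0$, since then $Q_u=0$.

The server updates values and actions together. Thus
$V_{U,h}(s)=Q_{u,h}(s,\hpi_h(s))$, where $u$ is the last round in which it
selected a maximizing action at $(h,s)$, or $u=0$ if there is no such round.
Therefore
\[
V_{U,h}(s)\le r_h(s,\hpi_h(s))+P_{h,s,\hpi_h(s)}V_{U,h+1}
\qquad\text{for all }h\in[H],\ s\in\cS.
\]
Comparing with \eqref{eq:bellman}, backward induction from $V_{U,H+1}=0$ gives
$V_{U,h}\le V_h^{\hpi}$. The lemma follows because $V_{u,h}\le V_{U,h}$ and
$V_h^{\hpi}\le V_h^\star$.\qed

\end{document}
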